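# A Nested-Ball Proof of the Dontchev–Veliov Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev and Veliov showed that an inexact two-point iteration for a generalized equation in Banach spaces has a linearly convergent sequence of iterates from every starting point near a solution. The mapping must be metrically regular there with locally closed graph, and the sum of two approximation constants must be less than the reciprocal of the regularity modulus. Under strong metric regularity the sequence is locally unique. We give a short, self-contained proof of this theorem, based on Cantor's theorem on nested closed balls. We also show that closedness, which the original proof uses but the original statement omits, cannot be dropped.

**Key Words.** Metric regularity, generalized equation, inexact iteration, nested balls, Newton's method, proximal point method.

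**AMS Subject Classification.** 49J53, 47J07, 65J15, 90C31.

## 1 Introduction

The theorems of Lyusternik and Graves [9] solve a nonlinear equation by correcting an approximate solution repeatedly, each correction being bounded by a multiple of the current residual. The property that makes such corrections possible is now called metric regularity. This paper concerns its role in the convergence of numerical methods.

In what follows $X$ and $Y$ are Banach spaces, and $\mathbb B_r(x)$ is the closed ball with center $x$ and radius $r\ge0$. For a set-valued mapping $G:X\rightrightarrows Y$ we write $\operatorname{gph}G$ for its graph and $G^{-1}$ for its inverse. The distance from $x$ to a set $C$ is $d(x,C)$, with $d(x,\emptyset)=\infty$. The graph is *locally closed* at $(\bar x,\bar y)$ if $\operatorname{gph}G\cap(U\times W)$ is closed for all sufficiently small closed balls $U$ and $W$ centered at $\bar x$ and $\bar y$.

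**Definition 1.** Let $\bar y\in G(\bar x)$. We call $G$ *metrically regular* at $\bar x$ for $\bar y$ if, for some $\kappa_0\ge0$ and some neighborhoods $U$ of $\bar x$ and $W$ of $\bar y$,

$$d(x,G^{-1}(y))\le\kappa_0\,d(y,G(x))\quad\text{for all }x\in U,\ y\in W. \tag{1}$$

The infimum of such $\kappa_0$ is denoted by $\operatorname{reg}(G;\bar x|\bar y)$. We call $G$ *strongly metrically regular* [13] if, in addition, the neighborhoods can be chosen so that $y\mapsto G^{-1}(y)\cap U$ is a Lipschitz continuous function on $W$.

In the strong case the graph is automatically locally closed, because near $(\bar x,\bar y)$ it is the graph of a continuous function of $y$.

Consider the generalized equation

$$f(x)+F(x)\ni0, \tag{2}$$

where $f:X\to Y$ and $F:X\rightrightarrows Y$. The main theorem of Dontchev and Veliov [8, Theorem 5], restated as Theorem 2 below, gives local linear convergence of a general iteration for (2). Its proof has several layers. The set-valued contraction theorem of Dontchev and Hager [6] yields a theorem on perturbed metric regularity. A second perturbation theorem covers the strong case. Both are then applied at each step, after the radii $a,b,\alpha,\beta,\delta$ have been adjusted to one another.

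The shortest earlier route known to us applies the theorem of [6] directly to the subproblem; see [1] for the proximal point method and [7, Chapter 6] for general iterations. That route needs the fixed point theorem itself, which is proved by an induction with geometric sums. One must then check its three hypotheses for a composite set-valued mapping: closedness of a localized graph, a strict bound on the first displacement, and an inequality between excesses. Other routes use Ekeland's principle [10] or, for a related Newton scheme, semiregularity [3].

The proof given here has two ingredients.

- A ball on whose center the residual is small relative to the radius contains a smaller ball of the same kind. This one inclusion keeps the construction in the region of regularity, makes it converge, and gives the error estimate.
- The hypothesis on the approximation constants guarantees that every subproblem maps $\mathbb B_a(\bar x)$ into $\mathbb B_{a/\kappa}(0)$. One radius therefore serves for the whole proof and is never reduced.

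No composite set-valued mapping is formed, and no series is summed. The perturbed mapping is never shown to be regular, and the case $x_k=\bar x$ needs no separate treatment.

The underlying ideas are classical. The centers of our balls are the Lyusternik–Graves iterates, and the statement of Theorem 1 is a local coincidence theorem of a known kind [2, 5]. Covering on systems of balls goes back to Dmitruk, Milyutin and Osmolovskii [4]; see also [11, Section 2]. Nested balls with radii proportional to the residual are used for Banach's contraction principle in [12]. Our contribution is the reduction of the convergence theorem to this argument.

Section 2 contains the nested-ball argument. Section 3 deduces the convergence theorem and its variant with additive errors [8, Theorem 6]. Section 4, which is not needed for these proofs, examines the hypotheses and recovers the perturbation theorem of [8], with a correction to its constants.

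## 2 A theorem of Lyusternik–Graves type

Suppose that (1) holds on sets $U$ and $W$ with a constant $\kappa_0<\kappa$. Then, whenever $z\in U$, $y\in G(z)$ and $y'\in W$,

$$\text{there is } z'\in G^{-1}(y')\ \text{ with }\ \|z'-z\|\le\kappa\|y'-y\|. \tag{3}$$

Indeed, take $z'=z$ if $y'=y$. Otherwise $d(z,G^{-1}(y'))<\kappa\|y'-y\|$.

**Theorem 1.** *Let (1) hold on $U\subset X$ and $W\subset Y$ with a constant $\kappa_0<\kappa$, and let $\operatorname{gph}G\cap(U\times W)$ be closed. Let $g:U\to W$ be Lipschitz continuous with constant $\mu$, where $q:=\kappa\mu<1$. Call a ball $\mathbb B_r(z)\subset U$* admissible *if*

$$\kappa\|g(z)-y\|\le(1-q)r\quad\text{for some }y\in G(z).$$

*Then every admissible ball contains a point $x$ with $g(x)\in G(x)$.*

**Proof.** Let $\mathbb B_r(z)$ be admissible. By (3) there is $z'$ with $g(z)\in G(z')$ and $\|z'-z\|\le(1-q)r$. Hence $\mathbb B_{qr}(z')\subset\mathbb B_r(z)$. The smaller ball is again admissible, since $g(z)\in G(z')$ and

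$$\kappa\|g(z')-g(z)\|\le q\|z'-z\|\le(1-q)\,qr .$$

Repeating this step, we obtain nested closed balls whose radii tend to zero and whose centers satisfy $g(z_j)\in G(z_{j+1})$. By Cantor's theorem the balls have a common point $x$, and $z_j\to x$. The points $(z_{j+1},g(z_j))$ lie in the closed set $\operatorname{gph}G\cap(U\times W)$, and so does their limit $(x,g(x))$. □

## 3 Convergence of two-point iterations with errors

Given functions $A_k:X\times X\to Y$ and $r_k:X\to Y$, the iteration studied in [8] obtains $x_{k+1}$ from $x_k$ by solving

$$r_k(x_k)+A_k(x_{k+1},x_k)+F(x_{k+1})\ni0. \tag{4}$$

Newton's method corresponds to $A_k(x,v)=f(v)+Df(v)(x-v)$. For $X=Y$, the proximal point method corresponds to $A_k(x,v)=f(x)+\lambda_k(x-v)$. The term $r_k$ models computational error.

**Theorem 2** (Dontchev–Veliov). *Let $G=f+F$ be metrically regular at $\bar x$ for $0$, with graph locally closed at $(\bar x,0)$, and let $V$ be a neighborhood of $\bar x$. Let $\varepsilon,\mu\ge0$ satisfy*

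$$(\varepsilon+\mu)\operatorname{reg}(G;\bar x|0)<1. \tag{5}$$

*Fix any $\kappa>\operatorname{reg}(G;\bar x|0)$ with $\kappa(\varepsilon+\mu)<1$, and put $\rho=\kappa\varepsilon/(1-\kappa\mu)<1$. Then there is a ball $O=\mathbb B_a(\bar x)$, $a>0$, with the following property. If for all $k$ and all $x,x',v\in V$*

$$\|f(x)-A_k(x,v)-[f(x')-A_k(x',v)]\|\le\mu\|x-x'\|, \tag{6}$$

$$\|r_k(v)+A_k(\bar x,v)-f(\bar x)\|\le\varepsilon\|v-\bar x\|, \tag{7}$$

*then every $x_0\in O$ starts a sequence in $O$ that satisfies (4) and*

$$\|x_{k+1}-\bar x\|\le\rho\|x_k-\bar x\|\quad\text{for all }k.$$

*If $G$ is strongly metrically regular at $\bar x$ for $0$, this is the only sequence in $O$ that starts at $x_0$ and satisfies (4).*

**Proof.** Take $a>0$ so small that $O\subset V$ and that the assumptions on $G$ in Theorem 1 hold with $U=O$ and $W=\mathbb B_{a/\kappa}(0)$. In the strong case, require also that each $y\in W$ have at most one preimage under $G$ in $\mathbb B_{3a}(\bar x)$.

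Given $x_k\in O$, set

$$g(x)=f(x)-A_k(x,x_k)-r_k(x_k),$$

so that (4) reads $g(x_{k+1})\in G(x_{k+1})$. By (6) and (7), $g$ has Lipschitz constant $\mu$ on $O$, and $\|g(\bar x)\|\le\varepsilon\|x_k-\bar x\|$. The first consequence is that $\|g(x)\|\le(\varepsilon+\mu)a\le a/\kappa$ on $O$, so $g$ maps $O$ into $W$. The second is that the ball with center $\bar x$ and radius $\rho\|x_k-\bar x\|$ is admissible, with $y=0$. Theorem 1 gives $x_{k+1}$ in this ball, and existence follows by induction.

In the strong case, let $x,x'\in O$ satisfy $g(x)\in G(x)$ and $g(x')\in G(x')$. By (3) there is $z'\in G^{-1}(g(x'))$ with $\|z'-x\|\le\kappa\mu\|x'-x\|\le2a$. Then $z'\in\mathbb B_{3a}(\bar x)$, so $z'=x'$. Since $\kappa\mu<1$, this forces $x'=x$. □

In [8] the hypotheses that $f$ is continuous and $\operatorname{gph}F$ is closed enter through the perturbation theorem used in the proof. They imply our closedness assumption. In the strong case that assumption is automatic, so Theorem 2 contains everything proved in [8, Theorem 5].

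The same ball $O$ also accommodates errors that do not vanish at $\bar x$.

**Theorem 3.** *Let $G,V,\varepsilon,\mu,\kappa,\rho$ and $O=\mathbb B_a(\bar x)$ be as in Theorem 2 and its proof. Put*

$$c=\frac{\kappa}{1-\kappa\mu},\qquad \theta=\Big(\frac1\kappa-\varepsilon-\mu\Big)a>0 .$$

*Suppose that $x_k\in O$, that (6) holds for $v=x_k$, and that*

$$\|A_k(\bar x,x_k)-f(\bar x)\|\le\varepsilon\|x_k-\bar x\|,\qquad\|r_k(x_k)\|\le\theta .$$

*Then (4) has a solution $x_{k+1}\in O$ with*

$$\|x_{k+1}-\bar x\|\le\rho\|x_k-\bar x\|+c\|r_k(x_k)\|. \tag{8}$$

*In the strongly metrically regular case it is the only solution in $O$.*

**Proof.** With $g$ as before, $\|g(\bar x)\|\le\varepsilon a+\theta=a/\kappa-\mu a=a/c$. Hence $g$ maps $O$ into $W$, and the ball with center $\bar x$ and radius $c\|g(\bar x)\|\le a$ is admissible. This radius is at most the right side of (8). Theorem 1 gives existence, and the uniqueness argument is unchanged. □

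If the assumptions of Theorem 3 hold at every step and $\|r_k(x_k)\|=O(\gamma^k)$ with $0<\gamma<1$, then (8) gives $\|x_k-\bar x\|=O(t^k)$ for every $t>\max\{\rho,\gamma\}$.

In [8, Theorem 6] the constant in place of $c$ is $2\bar\kappa/(1-\mu\bar\kappa)$, where $\bar\kappa=\operatorname{reg}(G;\bar x|0)$. If $\bar\kappa>0$, our $c$ is smaller once $\kappa$ is close to $\bar\kappa$. If $\bar\kappa=0$, our $c$ can be made arbitrarily small, but the value zero is in general not allowed. For an example, take $f(x)=A_k(x,v)=x^{1/3}$ on $\mathbb R$, $F\equiv\{0\}$, $x_k=\bar x=0$ and $r_k(0)\ne0$.

## 4 Some examples and a perturbation theorem

**Closedness cannot be dropped.** Let $X=Y=\mathbb R^2$, $f=0$, $\bar x=0$ and $F(s,t)=(s/3+\mathbb Q)\times\{t\}$. Both distances in (1) equal $|t-y_2|$, so the modulus is $1$. Take $r_k=0$ and $A_k((s,t),v)=((v_1-s)/3,\,0)$. Then (5)–(7) hold with $\varepsilon=\mu=1/3$. However, (4) has no solution when the first coordinate of $x_k$ is irrational.

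**The constants are sharp.** On $\mathbb R$ take $f(x)=x$, $F\equiv\{0\}$, $r_k=0$ and $A_k(x,v)=(1-\mu)x-\varepsilon v$ with $\mu<1$. The modulus is $1$, and $x_{k+1}=\varepsilon x_k/(1-\mu)$. This ratio is the limit of $\rho$ as $\kappa\downarrow1$. If $\varepsilon+\mu=1$, the iterates do not move.

**Theorem 2 contains the contraction principle.** Let $T:X\to X$ have Lipschitz constant $\mu<1$. Choose $\varepsilon\in(0,1-\mu)$ and $t>0$ with $t\|T(0)\|\le\varepsilon$. Take $f(x)=x$, $F\equiv\{0\}$, $r_k=0$, $A_k(x,0)=x$, and

$$A_k(x,v)=x-t\|v\|\,T\big(x/(t\|v\|)\big)\quad\text{for }v\ne0 .$$

Then (5)–(7) hold with $\bar x=0$. For $x_0\ne0$, the point $x_1/(t\|x_0\|)$ is a fixed point of $T$. Any proof of Theorem 2 must therefore do at least the work of proving the existence part of Banach's principle in $X$.

Finally, the perturbation theorem on which [8] relies follows from Theorem 1 by using balls with other centers. For a related version see [7, Section 5G].

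**Theorem 4.** *Let $f$ be continuous, let $F$ have closed graph, and let $G=f+F$ satisfy (1) on $\mathbb B_a(\bar x)$ and $\mathbb B_b(0)$. Let $\mu>0$, $\kappa_0\mu<1$ and $\kappa'>\kappa_0/(1-\kappa_0\mu)$. Let $\alpha,\beta>0$ and $R=\alpha+3\kappa'\beta$ satisfy*

$$\alpha+R\le a,\qquad\mu R+3\beta\le b,\qquad\alpha\le2\kappa'\beta. \tag{9}$$

*Suppose that $\tilde f:X\to Y$, $\tilde x\in\mathbb B_\alpha(\bar x)$ and $\tilde y\in\mathbb B_\beta(0)$ satisfy $\tilde y\in\tilde f(\tilde x)+F(\tilde x)$ and $\|\tilde f(\tilde x)-f(\tilde x)\|\le\beta$. Suppose also that $\tilde f-f$ has Lipschitz constant $\mu$ on $\mathbb B_R(\tilde x)$. Then $\tilde f+F$ satisfies (1) with constant $\kappa'$ on $\mathbb B_\alpha(\tilde x)$ and $\mathbb B_\beta(\tilde y)$.*

**Proof.** Put $\kappa=\kappa'/(1+\mu\kappa')$, so that $\kappa>\kappa_0$, $\kappa\mu<1$ and $\kappa/(1-\kappa\mu)=\kappa'$. Fix $x\in\mathbb B_\alpha(\tilde x)$ and $y\in\mathbb B_\beta(\tilde y)$, and let $S=(\tilde f+F)^{-1}(y)$.

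By (9), the function $g=y+f-\tilde f$ maps $U=\mathbb B_R(\tilde x)\subset\mathbb B_a(\bar x)$ into $W=\mathbb B_b(0)$. Moreover, $g(u)\in G(u)$ exactly when $u\in S$. If $w\in\tilde f(z)+F(z)$, then $G(z)$ contains a point at distance $\|w-y\|$ from $g(z)$. By Theorem 1, the ball with center $z$ and radius $\kappa'\|w-y\|$ meets $S$ whenever it lies in $U$.

Taking $(z,w)=(\tilde x,\tilde y)$ gives $d(x,S)\le\alpha+\kappa'\beta\le3\kappa'\beta$. Now let $w\in\tilde f(x)+F(x)$. If $\|w-y\|\ge3\beta$, this bound gives $d(x,S)\le\kappa'\|w-y\|$. Otherwise the ball with center $x$ and radius $\kappa'\|w-y\|$ lies in $U$, which gives the same inequality. Take the infimum over $w$. □

In [8, Theorem 2] the conditions in place of (9) are

$$2\alpha+5\kappa'\beta\le a,\qquad \mu\alpha+6\beta\le b,\qquad \alpha\le2\kappa'\beta.$$

They imply (9) when $\mu\kappa'\le1$, but they are not sufficient in general. On $\mathbb R$ let $f(x)=x$ and $\tilde f(x)=x/10$, and let $F(x)=\{0\}$ for $|x|\le7$ and $F(x)=\emptyset$ otherwise. All hypotheses of that theorem hold with $\bar x=\tilde x=\tilde y=0$ and

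$$\kappa_0=1,\quad\mu=0.9,\quad\kappa'=11,\quad a=57,\quad b=7,\quad\alpha=\beta=1 .$$

Yet the range of $\tilde f+F$ is $[-0.7,0.7]$, which does not contain $\mathbb B_\beta(0)$. This does not affect Theorems 5 and 6 of [8], where $\alpha$ and $\beta$ may be taken smaller.
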